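# How Many Error-Free Observations Is a Deconvolution Sample Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ have an unknown density on a $d$-dimensional cube or torus, smooth of order $s$ and bounded away from zero, and let $Y$ be $X$ corrupted by a known error. We study the smallest $N$ for which $N$ copies of $Y$ can be converted into $n$ independent copies of $X$, with small error in total variation. Such a sample does as well as $n$ error-free observations for all functionals at once.

For Hölder classes of any order, and any error under which the conditional densities of $X$ given $Y$ are bounded in $L^2$, we determine this $N$ up to powers of $\log N$ in the two sample sizes. It is the size at which some kernel estimator has integrated squared bias $1/n$, variance $1/n$ on every normalized linear functional, and variance $1$ at every point.

For Sobolev classes with $s>d/2$, no condition on the error is needed. For any two error mechanisms, one sample can asymptotically be converted into the other exactly when, up to a constant factor in the sample size, it separates all pairs of densities as well in $\chi^2$ distance. For Hölder classes with $s<d/2$ this two-point principle can fail. With double exponential errors and $d=1$, the answer is $n^{1+2/s}$ for $s\ge 1/2$ and $n^{5/(2s)}$ for $s<1/2$, up to logarithms.

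*KEY WORDS:* Deconvolution; Comparison of experiments; Le Cam deficiency; Chi-square distance; Kernel estimation; Mixture models.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has a known law. More generally, $Y$ may be drawn from any known Markov kernel $K(\cdot\mid X)$ with values in a standard Borel space. This includes multiplicative errors and empirical Bayes mixtures. The variable $X$ takes values in $Q$, which is $[0,1]^d$ or the torus $(\mathbb R/\mathbb Z)^d$. Its density belongs to

$$\mathcal F=\Big\{f:\ \int_Q f=1,\ \ f\ge b,\ \ \|f-1\|_s\le B\Big\},\qquad 0<b<1,\ B>0. \tag{1.2}$$

We consider two norms. In the *Hölder case*, $s=m+\alpha$ with $0<\alpha\le1$, and $\|h\|_s$ is the largest of the sup norms of the derivatives of order at most $m$ and the $\alpha$-Hölder constants of those of order $m$. In the *Sobolev case*, $\|\cdot\|_s$ is the norm of $H^s(Q)$ and we always assume $s>d/2$. We write $\mathcal B=\{h:\int h=0,\ \|h\|_s\le1\}$.

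Carroll and Hall (1988) and Fan (1988) found optimal rates for estimating a density at a point in (1.1). On the line, with an error of order $\beta$, the squared risk is $N^{-2s/(2s+2\beta+1)}$. In his discussion, Fan asked for more than a rate for each functional. He wished to separate the difficulty that a functional has without error from the difficulty added by the error, ideally with a second part common to all functionals. He noted that no common function can give the exact loss for each of them, since the mean keeps its rate while the density does not.

There is nevertheless a well-defined common quantity: the number of contaminated observations that can replace $n$ error-free ones in *every* problem. Let $Kf$ be the law of $Y$, and let $K'$ be a second kernel. Le Cam's (1964) deficiency is

$$\delta(N,n)=\inf_M\ \sup_{f\in\mathcal F}\ \big\|M(Kf)^{\otimes N}-(K'f)^{\otimes n}\big\|_{TV}, \tag{1.3}$$

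where $M$ ranges over randomizations not depending on $f$. Except in Theorems 2 and 3, $K'$ is the identity, so that the target is an error-free sample. Any procedure for the target sample can be run on the output of $M$, and for a loss in $[0,1]$ its risk changes by essentially at most $\delta(N,n)$. Our purpose is to find when $\delta(N,n)$ is small.

Let $\nu$ be the law of $Y$, and $\pi_y$ the conditional law of $X$ given $Y=y$, when $X$ is uniform on $Q$. Put

$$Ah(y)=\int h\,d\pi_y,\qquad \chi^2(h)=\int (Ah)^2\,d\nu . \tag{1.4}$$

Then $Kf$ has density $Af$ with respect to $\nu$. On $\mathcal F$, the quantity $\chi^2(f_1-f_2)$ is equivalent to the $\chi^2$ distance between $Kf_1$ and $Kf_2$, on which Fan based his lower bounds. Primes denote the same objects for $K'$.

A function $\psi(x,y)$ defines an operator from $L^2(\nu)$ to $L^2(Q)$, also written $\psi$. Our difficulty function is

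$$V(n)=\inf\Big\{\max\Big(n\|\psi\|_{op}^2,\ \operatorname*{ess\,sup}_x\int\psi(x,y)^2\,d\nu(y)\Big):\ \sup_{h\in\mathcal B}\|\psi Ah-h\|_2^2\le \frac1n\Big\}, \tag{1.5}$$

with $\inf\emptyset=\infty$. This is a convex minimization, and no functional enters it. We prove two characterizations.

1. In the Hölder case, for every $s>0$ and every kernel whose conditional densities $\pi_y$ are bounded in $L^2$, the required sample size is $V(n)$, up to powers of $\log N$ in $n$ and $N$ (Theorems 1 and 4).
2. In the Sobolev case, for every pair of kernels, comparison of $N\chi^2$ with $n\chi'^2$ decides whether $\delta(N,n)\to0$, up to a constant factor in $N$ (Theorems 2 and 3).

Two-point bounds are known to be attainable for a single linear functional (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Hansen and Torgersen (1974) showed that information matrices order linear normal experiments, and Wager (2015) studied the information ratio in parametric deconvolution. The second result above extends the information criterion to arbitrary mixture models over (1.2). For errors on the circle it is what one would expect from the white noise approximation of Nussbaum (1996); see also Ray and Schmidt-Hieber (2018). That approximation breaks down at low smoothness (Brown and Zhang, 1998), a range which the first result covers. Related conversion problems are sample amplification (Axelrod et al., 2022) and the reductions between location families of Lou, Bresler and Pananjady (2024). As in the latter paper, we approximate an exact signed kernel by a Markov kernel.

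Section 2 describes the conversion and states the upper bounds. Section 3 gives the lower bounds and evaluates $V(n)$. Section 4 contains comments, and Section 5 the proofs.

## 2. Conversion by kernel estimators

To each $\psi$ corresponds the kernel estimator

$$\hat f(x)=1+\frac1N\sum_{j=1}^N\Big(\psi(x,Y_j)-\int\psi(x,y)\,d\nu(y)\Big). \tag{2.1}$$

If $N>V(n)$, some such estimator satisfies, uniformly over $\mathcal F$,

$$\|E\hat f-f\|_2^2\le \frac Cn,\qquad \operatorname{var}\int a\hat f\le\frac{C\|a\|_2^2}{n}\ \ \text{for all } a,\qquad \operatorname{var}\hat f(x)\le C. \tag{2.2}$$

The first two properties say that $\hat f$ matches an error-free sample of size $n$ on linear functionals, in the spirit of the plug-in property of Bickel and Ritov (2003). The third does not even require consistency at a point. The condition on the error is

**(P)** The laws $\pi_y$ have densities, and $\operatorname{ess\,sup}_y\|\pi_y\|_2<\infty$.

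**Theorem 1**: Consider the Hölder case, with any $s>0$, and assume (P). If $n\to\infty$, $n\le N$ and

$$N\ge(\log N)^6\,V(n\log N), \tag{2.3}$$

then $\delta(N,n)\to0$.

**Remark 1**: Condition (P) holds in (1.1) if the error density $p$ has $p(u+x)/p(u)$ bounded over $u\in\mathbb R^d$ and $|x|\le\sqrt d$. Examples are the double exponential, logistic, Cauchy and Student laws. On the torus it holds for every square integrable error density. Nothing is assumed about the zeros or the rate of decay of the characteristic function.

The conversion does not sample from $\hat f$, whose random errors would make the output dependent. It draws uniform proposals $x_i$ and builds *independent* normal variables with means close to $f(x_i)$. It then uses each variable to accept or reject its proposal, an approximate form of the Bernoulli factory of Keane and O'Brien (1994). Independence rests on the following identity for a Poisson process $\{v_j\}$ with intensity $\mu$:

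$$E\prod_j(1+i\,t\cdot v_j)\,e^{-|t|^2/2}=\exp\Big(i\,t\cdot\!\int v\,d\mu-|t|^2/2\Big). \tag{2.4}$$

The right side is a normal characteristic function whose covariance does not involve $\mu$. When $\sum v_jv_j^T$ is small in operator norm, a part of the normal factor on the left can be attached to each $v_j$. This makes each factor nearly a characteristic function (Lemma 5.2).

For smoother densities the same idea needs neither (P) nor logarithms.

**Theorem 2**: Consider the Sobolev case. There is a constant $c>0$, depending only on $s,d,b,B$, with the following property. For any two fixed kernels $K$ and $K'$, if $N,n\to\infty$ and

$$\sup_{h\in\mathcal B}\big[\,n\chi'^2(h)-cN\chi^2(h)\,\big]\to0, \tag{2.5}$$

then $\delta(N,n)\to0$.

**Remark 2**: The errors in Theorem 2 may be normal, uniform, discrete, multiplicative or dependent on $X$. The density need not even be identifiable.

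## 3. Lower bounds

We begin with the converse of Theorem 2.

**Theorem 3**: In either case there is a constant $C$, depending only on $s,d,b,B$, such that for any two kernels, $\delta(N,n)\le1/4$ implies

$$\sup_{h\in\mathcal B}\big[\,n\chi'^2(h)-CN\chi^2(h)\,\big]\le C\,\delta(N,n). \tag{3.1}$$

**Remark 3**: Take the Sobolev case with $K'$ the identity, and put

$$D(u)=\inf\{\chi^2(h):\ h\in\mathcal B,\ \|h\|_2^2\ge u\}.$$

If $\liminf ND(a/n)\ge 2a/c$ for all $a>0$, then $\delta(N,n)\to0$. To check (2.5), shrink any $h$ with $n\|h\|_2^2>a$ until equality holds. Conversely, $\delta(N,n)\to0$ forces $\liminf ND(a/n)\ge a/C$ for all $a>0$. So for every error law, one $\chi^2$ modulus of Fan's type gives the cost of the error for all decision problems together.

For rough densities there is a second obstruction, which we first describe heuristically. A true sample from $1+h$ favors the points where $h$ is positive. A simulated sample can favor only points that the data single out. Suppose that all nearly unbiased estimators of $f(x)$ have large variance on a set that is not too small. Then there is a random $h$ whose sign the data indicate too weakly at every point of that set. The sum of $h$ over the sample points in the set exposes the simulation. Duality turns this obstruction and the two-point one into a converse of Theorem 1.

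**Theorem 4**: Consider the Hölder case, with any $s>0$, and assume (P). For all sufficiently large $N$ and all $n\le N$,

$$\delta(N,n)\le\tfrac14\quad\Longrightarrow\quad N\ge(\log N)^{-2}\,V\big(n/(\log N)^4\big). \tag{3.2}$$

Thus, if any randomization converts the sample, however nonlinear it is, then a kernel estimator satisfies (2.2) up to logarithms.

We now evaluate $V$. Let $\|h\|_{-\beta}$ be the $H^{-\beta}(\mathbb R^d)$ norm of $h$ extended by zero.

**Theorem 5**: (a) Let $Q$ be the torus, $Y=X+\varepsilon$ modulo 1, and $\phi_k=Ee^{-2\pi ik\cdot\varepsilon}$. Put

$$W(n,\Omega)=\max\Big\{n\max_{0<|k|\le\Omega}|\phi_k|^{-2},\ \sum_{0<|k|\le\Omega}|\phi_k|^{-2}\Big\}.$$

In the Hölder case there are constants $c,C>0$ such that, for large $n$,

$$\tfrac14W(n,cn^{1/(2s)})\le V(n)\le W(n,Cn^{1/(2s)}).$$

(b) Let $Q$ be the cube, and suppose that $\chi(h)\asymp\|h\|_{-\beta}$ on $L^2(Q)$ for some $\beta\ge0$. In the Hölder case,

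$$V(n)\asymp\max\big\{n^{1+\beta/s},\ n^{(2\beta+d)/(2s)}\big\}. \tag{3.3}$$

(c) Under the assumption of (b) with $\beta>0$, in the Sobolev case, $\delta(N,n)\to0$ as $n\to\infty$ if and only if $N/n^{1+\beta/s}\to\infty$.

**Remark 4**: Let $d=1$ and $p(u)=e^{-|u|}/2$. Then $\chi^2(h)=\int(h*p)^2/(1_Q*p)$. The denominator is bounded above, and is bounded below on $[-1,2]$. On each side of $Q$, both convolutions are constant multiples of $e^{-|y|}$. Hence $\chi(h)\asymp\|h*p\|_2\asymp\|h\|_{-2}$. Since (P) holds, the required $N$ in the Hölder case is, up to logarithms,

$$n^{1+2/s}\quad(s\ge\tfrac12),\qquad n^{5/(2s)}\quad(s<\tfrac12).$$

## 4. Discussion

Sampling from an estimated density calls for a squared estimation error of order $1/n$. At the usual rate, this takes $n^{1+(2\beta+d)/(2s)}$ observations. The second term of (3.3) is this number divided by $n$. The first is the cost of testing between two densities at distance $n^{-1/2}$. Hence, under (P) and the assumption of Theorem 5(b), the cost of an error-free sample is, up to logarithms, the larger of the testing cost and $1/n$ times the estimation cost.

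The two terms cross at $s=d/2$. By (5.9) below, the two-point condition (2.5) holds for every $s$ once $N/n^{1+\beta/s}\to\infty$. Remark 4 therefore shows that Theorem 2 fails, by a power of $n$, for Hölder classes of order below $1/2$ in dimension one.

Some condition like (P) is needed in Theorem 4. If there is no error, then $\delta(n,n)=0$, while (3.3) with $\beta=0$ gives $V(n)\asymp n^{d/(2s)}$ for $s<d/2$. Also, because their logarithms are of $N$, Theorems 1 and 4 are of interest mainly when $N$ is polynomial in $n$. Theorems 2 and 3 have neither limitation.

We have not treated densities that may vanish, or the best constant in (2.5).

## 5. Proofs

Constants may change from line to line, and all $o(1)$ terms are uniform in $f$. Fix $B_1\ge1$ with $f\le B_1$ on $\mathcal F$. Fix $c_0>0$ such that $1+h\in\mathcal F$ and $|h|\le1/2$ for $h\in c_0\mathcal B$. We write $L=\log N$, and $|\mu|$ for the total mass of $\mu$.

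**Lemma 5.1**: Let $\{v_j\}$ be a Poisson process with finite intensity $\mu$ on a separable Hilbert space. Let $S=\sum v_j\otimes v_j$, and assume $\|ES\|\le1$. Then $E\|S-ES\|\to0$ along any sequence of such processes for which either

(a) $|v|\le\rho$ $\mu$-a.e. and $\rho^2\log(2+|\mu|)\to0$, or

(b) $\int|v|^kd\mu\to0$ for a fixed $k>2$.

**Proof**: Rudelson's (1999) inequality states that, for $J$ fixed vectors and independent random signs,

$$E\Big\|\sum\pm v_j\otimes v_j\Big\|\le C\sqrt{\log(2+J)}\ \max_j|v_j|\ \Big\|\sum v_j\otimes v_j\Big\|^{1/2}.$$

If $S'$ is an independent copy of $S$, then $S-S'$ is such a signed sum over a Poisson process of intensity $2\mu$. Suppose $|v|\le\rho$, and put $e=E\|S-ES\|$ and $r=\rho\sqrt{\log(2+|\mu|)}$. The inequalities of Jensen and Cauchy–Schwarz give $e\le Cr(1+e)^{1/2}$, so that $e\le C(r+r^2)$. This proves (a).

For (b), put $\rho=(\int|v|^kd\mu)^{1/k}\le1$. The points with $|v|>\rho$ contribute at most $2\int_{|v|>\rho}|v|^2d\mu\le2\rho^2$. For $l\ge0$, the shell $2^{-l-1}\rho<|v|\le2^{-l}\rho$ has mass at most $2^{(l+1)k}$. By the bound just proved, it contributes at most $C_k\rho\,2^{-l}(l+1)$. The sum is $O(\rho)$. ∎

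Let $\varphi_\kappa$ be the $N(0,\kappa)$ density, $\kappa\ge1$, and define the signed density $q_0(t)=(1+t/\kappa)\varphi_\kappa(t)$.

**Lemma 5.2**: Let $\{v_j\}$ be a Poisson process with finite intensity $\mu$ on $\mathbb R^J$, where $\kappa|v|^2\le1/4$ $\mu$-a.e. Independently, let $\tau_j$ be drawn from a probability density $q$, and let $\xi$ be standard normal. Put $S=\kappa\sum v_jv_j^T$ and

$$Z=\sum\tau_jv_j+(I-S)^{1/2}\xi$$

if $\|S\|\le1/2$, and $Z=0$ otherwise. Then the total variation distance between the law of $Z$ and $N(\int v\,d\mu,I)$ is at most

$$P(\|S\|>1/2)+|\mu|\,\|q-q_0\|_1 .$$

If $q$ has a finite $k$th absolute moment and the same moments as $q_0$ of orders less than $k$, the last term may be replaced by $C\int|v|^kd\mu$, where $C$ depends only on $k,q,\kappa$.

**Proof**: Fix a measurable $F$ with $0\le F\le1$. Let $u_S(z)=EF(z+(I-S)^{1/2}\xi)$ and $\bar v=\int v\,d\mu$. Give the points independent uniform arrival times in $[0,1]$. Let $U_t$ and $S_t$ be the sums of $\tau_jv_j$ and $\kappa v_jv_j^T$ up to time $t$. Stop at time 1, or earlier if $\|S_t\|$ exceeds $1/2$. Up to and including the stopping time, $\|S_t\|\le3/4$. Consider

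$$\Phi_t=u_{S_t}\big(U_t+(1-t)\bar v\big).$$

Its initial value is the mean of $F$ under $N(\bar v,I)$. On the event $\|S_1\|\le1/2$, its final value is the conditional mean of $F(Z)$. By Dynkin's formula, it suffices to bound its drift. At $S_t=S$ and $U_t+(1-t)\bar v=z$, the drift is

$$\int\Big[\int u_{S+\kappa vv^T}(z+\tau v)\,q(\tau)\,d\tau-u_S(z)-v\cdot\nabla u_S(z)\Big]d\mu(v).$$

Averaging $u_{S+\kappa vv^T}(z+\tau v)$ against $\varphi_\kappa$ gives $u_S(z)$. Since $q_0=\varphi_\kappa-\varphi_\kappa'$, integration by parts shows that the bracket vanishes when $q$ is replaced by $q_0$. Hence the bracket is at most $\|q-q_0\|_1$ in absolute value.

Moreover, $I-S-\kappa vv^T\ge I/4$, so the $k$th derivative of $\tau\mapsto u_{S+\kappa vv^T}(z+\tau v)$ is bounded by $C_k|v|^k$. Taylor's formula gives the second assertion. ∎

Both conversions end with the following *thinning step*. Let $g=A'f$, so that $b\le g\le B_1$. Let the proposals $\{x_i\}$ be Poisson with intensity $4B_1n\nu'$. If each is kept independently with probability $g(x_i)/(2B_1)$, the kept points are Poisson with intensity $2nK'f$. With probability tending to one there are at least $n$ of them, and $n$ chosen at random form the target sample.

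These probabilities lie in $[b/(2B_1),1/2]$. By subadditivity of the squared Hellinger distance, using $(g(x_i)+\Delta_i)/(2B_1)$ instead changes the conditional law of the decisions in total variation by at most

$$C\Big(\sum\Delta_i^2\Big)^{1/2}. \tag{5.1}$$

### Proof of Theorem 1

Put $V=2N/L^6$. By (2.3) there is a $\psi$ with

$$\|\psi\|_{op}^2\le\frac V{nL},\qquad\int\psi(x,y)^2d\nu(y)\le V,\qquad\sup_{h\in\mathcal B}\|\psi Ah-h\|_2^2\le\frac1{nL}.$$

By (P), $A$ is Hilbert–Schmidt. Write its singular value decomposition as $Au_l=\sigma_le_l$. Let $e(y)$ be the finite vector of those $e_l(y)$ with $\sigma_l^2\ge1/V$. Bessel's inequality gives

$$|e(y)|^2\le V\sum_l\langle\pi_y,u_l\rangle^2\le CV.$$

Project each $\psi(x,\cdot)$ on the span of these $e_l$, obtaining $\bar\psi(x,y)=r_x\cdot e(y)$. Then $|r_x|^2\le V$ and $\|\int r_xr_x^Tdx\|\le V/(nL)$. The projection changes $\psi Ah$ by at most $\|\psi\|_{op}V^{-1/2}\|h\|_2$ in $L^2$. So, for $h=f-1$, the bias $\Delta=\bar\psi Ah-h$ satisfies

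$$n\|\Delta\|_2^2\le C/L. \tag{5.2}$$

Draw the proposals. Lemma 5.1(a), applied to the vectors $r_{x_i}/(L\sqrt V)$, shows that $\|\sum r_{x_i}r_{x_i}^T\|\le VL^2$ with probability tending to one. Condition on such proposals.

At a cost of $o(1)$, use only a Poisson number of the observations, with mean $N/2$. Map each observation $y$ to

$$v(y)=\frac{2L}N\big(\bar\psi(x_i,y)\big)_i .$$

The resulting intensity $\mu$ satisfies

$$\Big\|\int vv^Td\mu\Big\|\le\frac{2B_1L^4V}{N}=O(L^{-2}),\qquad|v|^2\le\frac{CL^4V^2}{N^2}=O(L^{-8}).$$

Apply Lemma 5.2 with $\kappa=4L$ and $q$ the normalized positive part of $q_0$. Here $\|q-q_0\|_1\le2e^{-\kappa/2}=2N^{-2}$, and $P(\|S\|>1/2)\to0$ by Lemma 5.1(a). Divide the coordinates of the output by $L$ and add the known numbers $1-\int\bar\psi(x_i,y)d\nu(y)$. Up to $o(1)$ in total variation, we obtain independent variables

$$Z_i\sim N\big(f(x_i)+\Delta(x_i),\,L^{-2}\big).$$

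Truncate $Z_i$ to $[0,2B_1]$, and keep $x_i$ with probability equal to the truncated value divided by $2B_1$. The mean of the truncated value differs from $f(x_i)$ by at most $|\Delta(x_i)|+Ce^{-b^2L^2/2}$. By (5.2), the expected sum of the squares of these errors is $O(1/L)$. Now (5.1) completes the proof. ∎

### Proof of Theorem 2

Fix $\eta>0$ and an even integer $k>k_0=4s/(2s-d)$. Let $\mathcal H$ be the space of functions in $H^s(Q)$ with integral zero, with Hilbert norm

$$|h|^2=\tfrac N3\chi^2(h)+\eta\|h\|_s^2 .$$

Let $a_y$ and $a'_x$ in $\mathcal H$ represent $h\mapsto Ah(y)$ and $h\mapsto A'h(x)$. Then $\int a_yd\nu=0$, and

$$\tfrac N3\int a_y\otimes a_y\,d\nu=I-R,\qquad\langle Rh,h\rangle=\eta\|h\|_s^2,\qquad0\le R\le I.$$

We take $c\le1/3$. By (2.5) and homogeneity, eventually

$$n\int a'_x\otimes a'_x\,d\nu'\le3c\,I. \tag{5.3}$$

*Step 1: single observations have little influence.* We show that

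$$\rho:=\operatorname{ess\,sup}_y|a_y|\to0,\qquad N\int|a_y|^kd\nu\to0,\qquad n\int|a'_x|^kd\nu'\to0. \tag{5.4}$$

By separability, $\rho$ is the supremum of $\|Ah\|_{L^\infty(\nu)}$ over $|h|\le1$. Any sequence $h_N$ with $|h_N|\le1$ is bounded in $H^s$, so it has a uniformly convergent subsequence. The limit $h$ has $\chi(h)=0$. Along that subsequence, $\|Ah_N\|_{L^\infty(\nu)}\le\|h_N-h\|_\infty\to0$. Hence $\rho\to0$.

For each $J\ge1$, the space $H^s(Q)$ has a closed subspace of codimension at most $J$ on which $\|h\|_2\le CJ^{-s/d}\|h\|_s$. The interpolation inequality $\|h\|_\infty\le C\|h\|_2^{1-d/(2s)}\|h\|_s^{d/(2s)}$ then gives $\|h\|_\infty^2\le C\eta^{-1}J^{1-2s/d}|h|^2$ on its intersection with $\mathcal H$.

Let $E_t=\{y:|a_y|>t\}$ and $M_t=\frac N3\nu(E_t)$. The operator $\frac N3\int_{E_t}a_y\otimes a_y\,d\nu$ is at most $I$. Computing its trace on that intersection and on its orthogonal complement, we find

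$$M_tt^2\le J+C\eta^{-1}M_tJ^{1-2s/d}.$$

If $M_t>0$, take $J=\lceil M_t^{d/(2s)}\rceil$. This gives $M_t\le C_\eta t^{-k_0}$ for $t\le1$. Therefore $N\int|a_y|^kd\nu\le C_\eta\rho^{k-k_0}\to0$. By (5.3) and $n\to\infty$, the same argument applies to $a'_x$ with the measure $n\nu'$.

*Step 2: two auxiliary functions.* Let $\xi$ be a standard normal variable. Choose a bounded function $G_0$ with $E[G_0(\xi)\xi^j]=E\xi^{j+1}$ for $0\le j<k$. A polynomial of degree less than $k$ times $1_{[-1,1]}$ will do, since the relevant Gram matrix is nonsingular. For $\kappa=1+\|G_0\|_\infty^2$, the function

$$q(t)=\big(1+\kappa^{-1/2}G_0(t/\sqrt\kappa)\big)\varphi_\kappa(t)$$

is a probability density with the moments required in Lemma 5.2.

Next, solve a Vandermonde system to find $b_1,\dots,b_k$ with $\sum b_j\sin(jt)=t+O(|t|^{2k+1})$. Put $\omega=4\sum|b_j|/b$, $\sigma=1/(k\omega)$, and

$$\gamma(z)=\omega^{-1}\sum_{j=1}^kb_j\,e^{j^2\omega^2\sigma^2/2}\sin(j\omega z).$$

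Then $\gamma$ is Lipschitz and $|\gamma|\le b/2$. Since $E\gamma(u+\sigma\xi)=\omega^{-1}\sum b_j\sin(j\omega u)$, we have

$$|E\gamma(u+\sigma\xi)-u|\le C|u|^k\qquad(|u|\le B_1). \tag{5.5}$$

Now fix $c\le 1/3$ so small that $13B_1c\le1$ and $13B_1^2c\,\kappa/\sigma^2\le1/4$. This choice depends only on $s,d,b,B$.

*Step 3: the conversion.* At a cost of $o(1)$, split the data into two independent Poisson samples of mean size $N/3$. From the first, form

$$\hat g(x)=1+\sum_j\langle a'_x,a_{Y_j}\rangle .$$

With $h=f-1$, its mean is $g(x)+\Delta(x)$, where $\Delta(x)=-\langle a'_x,Rh\rangle$. By (5.3),

$$n\int\Delta^2d\nu'\le3c|Rh|^2\le3c\langle Rh,h\rangle\le\eta B^2 .$$

Once $\rho\le1$, the cumulant of $\hat g(x)$ of order $j\ge2$ is at most $B_1|a'_x|^j$ in absolute value. Hence $E|\hat g(x)-E\hat g(x)|^k\le C|a'_x|^k$. Let $\tilde g$ be $\hat g$ truncated to $[b,B_1]$. Since $|\tilde g-g|\le B_1$,

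$$E|\tilde g(x)-g(x)|^{2k}\le C\big(\Delta(x)^2+|a'_x|^k\big). \tag{5.6}$$

Draw the proposals. By (5.3), (5.4) and Lemma 5.1(b), $\|\sum a'_{x_i}\otimes a'_{x_i}\|\le13B_1c$ with probability tending to one. Condition on such proposals. Map each point $y$ of the second sample to $v(y)=\sigma^{-1}(\langle a'_{x_i},a_y\rangle)_i$. Then $|v(y)|\le|a_y|/\sigma$ and $\kappa\|\int vv^Td\mu\|\le1/4$.

By (5.4), Lemma 5.1(b) and Lemma 5.2 apply. Multiply the output by $\sigma$ and add 1. Up to $o(1)$, we obtain independent $Z_i\sim N(g(x_i)+\Delta(x_i),\sigma^2)$, independent of $\tilde g$. Keep $x_i$ with probability

$$\frac{\tilde g(x_i)+\gamma(Z_i-\tilde g(x_i))}{2B_1}\in(0,1).$$

Given $\tilde g$ and the proposals, the decisions are independent. By (5.5), the mean of the numerator differs from $g(x_i)$ by at most $C|\Delta(x_i)|+C|\tilde g(x_i)-g(x_i)|^k$. By (5.4) and (5.6), the expected sum of squared errors is at most $C\eta+o(1)$. Thus (5.1) gives $\limsup\delta(N,n)\le C\sqrt\eta$, with $C$ independent of $\eta$. Let $\eta\to0$. ∎

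### Proof of Theorem 3

By scaling, we may take $h\in c_0\mathcal B$. Put $a=N\chi^2(h)$, $a'=n\chi'^2(h)$ and $\delta=\delta(N,n)$. Compare the densities $1$ and $1+th$, where $0<t\le1$. Let $H$ and $H'$ be the Hellinger distances between the two laws of the source sample and of the target sample, normalized so that $H^2/2\le TV\le H$. Since $u^2/5\le(\sqrt{1+u}-1)^2\le u^2/2$ for $|u|\le1/2$,

$$H^2\le t^2a/2,\qquad H'^2\ge2(1-e^{-t^2a'/10}).$$

If $a'\le20$, take $t=1$. Randomization does not increase Hellinger distance, so $H'\le H+2\sqrt{2\delta}$. Hence $a'\le C(a+\delta)$.

If $a'>20$, take $t^2=20/a'$. The target laws are then more than $3/4$ apart in total variation. The source laws must be at least $3/4-2\delta\ge1/4$ apart. Hence $t^2a\ge1/8$, that is, $a'\le160a$. ∎

The next lemma prepares the proof of Theorem 4.

**Lemma 5.3**: In the Hölder case, let $h_1,\dots,h_J\in\mathcal B$, and let $w_j$ be probability weights. For large $N$ there are functions $\tilde h_j$ with integral zero and $\|\tilde h_j-h_j\|_\infty\le N^{-2}$ such that the following holds. Define $T\xi=\sum\sqrt{w_j}\,\xi_j\tilde h_j$, and write $T\xi(x)=t_x\cdot\xi$. Then

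$$\|T\xi\|_s\le C|\xi|,\qquad|t_x-t_{x'}|\le N^C|x-x'|,$$

and $E\|T\xi\|_s^2\le CL$ for standard normal $\xi$. The constants do not depend on $J$, the $h_j$ or the $w_j$.

**Proof**: Extend $h_j$ to $\mathbb R^d$ with bounded Hölder norm, mollify at scale $N^{-3/\min(s,1)}$, and subtract the mean over $Q$. Then $\|\tilde h_j\|_s\le C$, and the derivatives of order at most $m+d+2$ are bounded by $N^C$. The first two bounds follow from the Cauchy–Schwarz inequality and $\sum w_j=1$. Also $E\|T\xi\|_{H^{m+d+2}}^2\le N^C$, so that $E\|T\xi\|^2_{C^{m+2}}\le N^C$.

Take a grid of mesh $\eta$. For smooth $u$, let $M(u)$ be the Hölder norm computed using only grid points and pairs of grid points. Comparison with neighboring grid points bounds the derivatives of order $m+1$ by $CM(u)\eta^{\alpha-1}+C\eta\|u\|_{C^{m+2}}$. It follows that

$$\|u\|_s\le CM(u)+C\eta\|u\|_{C^{m+2}}.$$

Choose $1/\eta$ to be a large power of $N$. Then $M(T\xi)$ is the maximum modulus of at most $N^C$ centered normal variables of bounded variance. Its second moment is at most $CL$. ∎

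### Proof of Theorem 4

We may assume $n\ge L^4$, since otherwise $\psi=0$ shows that $V(n/L^4)=0$.

*Step 1: duality.* Let $\Psi$ be the set of $\psi$ with

$$\|\psi\|_{op}^2\le L^2N/n,\qquad\operatorname{ess\,sup}_x\int\psi(x,y)^2d\nu(y)\le L^2N.$$

It suffices to find $\psi\in\Psi$ with $\sup_{\mathcal B}\|\psi Ah-h\|_2^2\le L^4/n$.

The set $\Psi$ is convex and weakly compact in $L^2(dx\otimes\nu)$. The average of $\|\psi Ah-h\|_2^2$ under a finitely supported prior on $\mathcal B$ is convex and weakly lower semicontinuous in $\psi$, and linear in the prior. By the minimax theorem (K. Fan, 1953), we may therefore choose $\psi$ separately for each prior.

Fix a prior and take $T$ from Lemma 5.3. For $\psi\in\Psi$, replacing $h_j$ by $\tilde h_j$ changes $\|\psi Ah_j-h_j\|_2$ by at most $1/N$. So it is enough to find $\psi\in\Psi$ with

$$E\|(\psi A-I)T\xi\|_2^2\le CL^3/n,\qquad\xi\sim N(0,I). \tag{5.7}$$

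*Step 2: the two-point obstruction.* Put $a_y=\int t_x\,d\pi_y(x)$ and $G=N\int a_ya_y^Td\nu$. By Theorem 3, for all $h$ with integral zero,

$$n\|h\|_2^2\le C_0\big(N\chi^2(h)+\|h\|_s^2\big).$$

Let $R$ be the positive part of the matrix $nT^*T/C_0-G$, where $T^*T=\int t_xt_x^Tdx$. Let $\Pi$ be the projection on the range of $R$. By the last display and Jensen's inequality,

$$\operatorname{tr}R\le E\|T\Pi\xi\|_s^2\le E\|T\xi\|_s^2\le CL.$$

This is the idea behind Maurey's (1974) extension theorem. For $1\le\lambda\le2n$, define

$$P_\lambda=(G+R+I/\lambda)^{-1},\qquad p_\lambda(x)=t_x^TP_\lambda t_x .$$

We have $P_\lambda\le\lambda I$ and $nT^*T\le C_0(G+R)$. Since $a_y=T^*\pi_y$, condition (P) gives

$$\|TP_\lambda T^*\|\le C_0/n,\qquad a_y^TP_\lambda a_y\le C/n. \tag{5.8}$$

*Step 3: the second obstruction.* We claim that the set $\mathcal E=\{x:p_\lambda(x)>L^2\}$ has Lebesgue measure at most $\lambda/n$.

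Suppose that its measure $w$ exceeds $\lambda/n$. Since $p_\lambda\le C\lambda$, we then have $nw>\lambda\ge L^2/C$. Drop the subscript $\lambda$, and put

$$\Gamma=\frac{P}{\lambda L^{3/2}},\qquad\omega(x)=\frac{1_{\mathcal E}(x)}{t_x^T\Gamma t_x}\le\frac{\lambda}{L^{1/2}} .$$

In this step, let $\xi\sim N(0,\Gamma)$ and $f=1+T\xi$. Let $\zeta(\xi)\in[0,1]$ be a Lipschitz function of $\|T\xi\|_s$ that equals 1 below $c_0/2$ and 0 above $c_0$. Where $\zeta>0$, we have $f\in\mathcal F$ and $1/2\le f\le3/2$. Samples are considered only for such $\xi$.

Since $\Gamma\le L^{-3/2}I$, Lemma 5.3 gives $E\|T\xi\|_s=O(L^{-1/4})$. Gaussian concentration then shows that $\|T\xi\|_s\ge c_0/2$ has probability at most $\exp(-cL^{3/2})$.

For points $x_1,\dots,x_n$, define

$$v=\frac1{nw}\Big(\sum_i\omega(x_i)t_{x_i}-n\int\omega(x)t_x\,dx\Big),\qquad S=v\cdot\xi .$$

Let $\mathcal G$ be the event that at most $3nw$ of the points lie in $\mathcal E$ and that $v^T\Gamma v\le L^{-1/4}$. Both $v$ and $\mathcal G$ depend on the points alone. We compare the two values of

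$$\Theta=E\big[\zeta\,1_{\mathcal G}\,1\{S\ge1/2\}\big]$$

for a true and a simulated sample.

*A true sample.* Put $M=w^{-1}\int\omega t_xt_x^Tdx$ and $\bar M=\Gamma^{1/2}M\Gamma^{1/2}$. Then $\operatorname{tr}\bar M=1$. By (5.8), $\|\bar M\|\le C_0/(nwL^2)$, so that $\operatorname{tr}\bar M^2=O(L^{-2})$. Given $\xi$, the vector $v$ has mean $M\xi$ and covariance at most $\Sigma=2(nw^2)^{-1}\int\omega^2t_xt_x^Tdx$. Moreover,

$$\operatorname{tr}(\Sigma\Gamma)=\frac2{nw^2}\int\omega\le\frac{2\lambda}{nwL^{1/2}}\le2L^{-1/2}.$$

Therefore

$$E\zeta(S-1)^2\le2\operatorname{tr}\bar M^2+\operatorname{tr}(\Sigma\Gamma),\qquad E\zeta\,v^T\Gamma v\le\operatorname{tr}\bar M^2+\operatorname{tr}(\Sigma\Gamma),$$

and both are $O(L^{-1/2})$. The number of points in $\mathcal E$ is binomial with mean at most $3nw/2$, and $nw\to\infty$. The inequalities of Markov and Chebyshev give $\Theta\to1$.

*A simulated sample.* Let the points come from any randomization of $Y_1,\dots,Y_N$. The likelihood of the data is $\prod_j(1+a_{Y_j}\cdot\xi)$, with score

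$$U=\sum_j\frac{a_{Y_j}}{1+a_{Y_j}\cdot\xi}.$$

Let $F$ be truncation to $[-1,1]$. Gaussian integration by parts in $\xi$, with the data and the points held fixed, gives

$$E\big[\zeta1_{\mathcal G}SF(S)\big]=E\,1_{\mathcal G}\big[\zeta F(S)\,v^T\Gamma U+F(S)\,v^T\Gamma\nabla\zeta+\zeta F'(S)\,v^T\Gamma v\big].$$

The third term is at most $L^{-1/4}$. The second is at most $N^C\exp(-cL^{3/2})$. For the first, put $Z(x)=t_x^TPU/p(x)$ for $x\in\mathcal E$. On $\mathcal G$ we have $|v^T\Gamma U|\le4\sup_{\mathcal E}|Z|$.

Given $\xi$, the score has mean $N\int a_yd\nu=0$ and covariance at most $2G$. Thus $Z(x)$ is a sum of independent centered terms with total variance at most $2/p(x)\le2L^{-2}$. By (5.8), each term is bounded by

$$2\big(a_y^TPa_y/p(x)\big)^{1/2}\le\frac C{L\sqrt n}\le CL^{-3}.$$

By Bernstein's inequality, $|Z(x)|>L^{-1/4}$ has conditional probability at most $2\exp(-cL^{3/2})$.

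On $\mathcal E$, both $Z$ and its Lipschitz constant are bounded by $N^C$. A union bound over a net of polynomial size gives $E[\zeta\sup_{\mathcal E}|Z|]=O(L^{-1/4})$. Since $SF(S)\ge\frac14 1\{S\ge1/2\}$, we conclude that $\Theta\to0$.

As $\delta(N,n)\le1/4$, some randomization makes the two values of $\Theta$ differ by less than $1/3$. All the estimates are uniform in the prior and in $\lambda$. This contradiction proves the claim for large $N$.

*Step 4: the estimator.* Let $\lambda$ range over the $O(L)$ powers of two in $[1,2n)$. Let $\lambda(x)$ be the largest one with $p_\lambda(x)\le L^2$; it exists because $p_1\le C$. The set $\{x:\lambda(x)=\lambda\}$ has measure at most $2\lambda/n$. This follows from Step 3, applied to $2\lambda$, when $\lambda<n$, and is trivial otherwise. Define

$$\psi(x,y)=N\,t_x^TP_{\lambda(x)}\,a_y .$$

Since $P_\lambda GP_\lambda\le P_\lambda$, we have $\int\psi(x,y)^2d\nu(y)\le Np_{\lambda(x)}(x)\le L^2N$. By (5.8), the rows with a given $\lambda$ contribute at most $C_0N/n$ to $\|\psi\|_{op}^2$. Thus $\psi\in\Psi$.

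Finally, $(\psi A-I)T\xi(x)=-t_x^TP_\lambda(R+I/\lambda)\xi$ with $\lambda=\lambda(x)$. For standard normal $\xi$, its mean square is at most

$$2|RP_\lambda t_x|^2+2\lambda^{-2}|P_\lambda t_x|^2\le2|RP_\lambda t_x|^2+2L^2/\lambda .$$

The last term, integrated over $\{\lambda(x)=\lambda\}$, is at most $4L^2/n$. For the other term,

$$\int|RP_\lambda t_x|^2dx=\operatorname{tr}(RP_\lambda T^*TP_\lambda R)\le\frac{C_0}n\operatorname{tr}(RP_\lambda R)\le\frac{C_0}n\operatorname{tr}R\le\frac{CL}n .$$

Summing over $\lambda$ gives (5.7). ∎

### Proof of Theorem 5

The second entry of the maximum in (1.5) is at least the squared Hilbert–Schmidt norm $\|\psi\|_{HS}^2$. We use this in both lower bounds.

(a) Here $\nu$ is uniform, and $Ae_k=\phi_ke_k$ for $e_k(x)=e^{2\pi ik\cdot x}$. For the upper bound, take $\psi(x,y)=\sum_{0<|k|\le\Omega}\phi_k^{-1}e_k(x-y)$. By Jackson's theorem, its $L^2$ bias on $\mathcal B$ is at most $C\Omega^{-s}$.

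Conversely, apply the constraint in (1.5) to multiples of the real and imaginary parts of $e_k$. For $0<|k|\le cn^{1/(2s)}$, this gives

$$\|\phi_k\psi e_k-e_k\|_2\le C|k|^sn^{-1/2}\le1/2.$$

Hence $\|\psi e_k\|_2^2\ge|\phi_k|^{-2}/4$, which bounds both norms of $\psi$ from below.

(b) Choose $k\in C_c^\infty(0,1/2)$ with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $\Omega\ge1$, put

$$k_x(z)=\Omega^d\prod_lk\big(\pm\Omega(z_l-x_l)\big),\qquad S_\Omega h(x)=\int k_xh,$$

with the signs chosen to point from $x$ toward the center of $Q$. Then $k_x$ is supported in $Q$, and $\|k_x\|_{H^\beta}\le C\Omega^{\beta+d/2}$. On each of $2^d$ subcubes, $S_\Omega$ is a convolution whose multiplier is $O(\Omega^\beta(1+|t|)^{-\beta})$. Consequently,

$$|S_\Omega h(x)|\le C\Omega^{\beta+d/2}\chi(h),\qquad\|S_\Omega h\|_2\le C\Omega^\beta\chi(h).$$

The moment conditions give $\|S_\Omega h-h\|_2\le C\Omega^{-s}\|h\|_s$ for either choice of norm. In particular,

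$$\|h\|_2\le C\Omega^\beta\chi(h)+C\Omega^{-s}\|h\|_s . \tag{5.9}$$

Define $\psi(Ah)=S_\Omega h$, and $\psi=0$ on the orthogonal complement of the range of $A$. The choice $\Omega=Cn^{1/(2s)}$ gives the upper bound in (3.3).

For the lower bound, let $\Omega$ be an integer and $r=\lfloor\beta\rfloor+1$. Take $u=\partial_1^ru_0$, where $u_0\in C_c^\infty((0,1)^d)$ and $\|u\|_2=1$. The $\Omega^d$ functions $u_j(x)=\Omega^{d/2}u(\Omega x-j)$ supported in $Q$ are orthonormal and have integral zero. On their span, $\|h\|_{-r}\le C\Omega^{-r}\|h\|_2$, and interpolation gives

$$\chi(h)\le C\Omega^{-\beta}\|h\|_2. \tag{5.10}$$

For a small constant $c$, all the functions $c\,\Omega^{-s-d/2}\sum\pm u_j$ belong to $\mathcal B$. Take $\Omega$ to be a small multiple of $n^{1/(2s)}$, and average the constraint in (1.5) over the signs. This yields

$$\sum_j\|\psi Au_j-u_j\|_2^2\le C\Omega^{2s+d}/n\le\Omega^d/4 .$$

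Therefore $\sum_j\|\psi Au_j\|_2^2\ge\Omega^d/4$. By (5.10), $\|\psi\|_{op}^2\ge c\,\Omega^{2\beta}$ and $\|\psi\|_{HS}^2\ge c\,\Omega^{2\beta+d}$. This proves (3.3).

(c) If $N/n^{1+\beta/s}\to\infty$, choose $\Omega$ with $n\Omega^{-2s}\to0$ and $n\Omega^{2\beta}/N\to0$. Then (5.9) implies (2.5), and Theorem 2 applies.

Suppose instead that $N/n^{1+\beta/s}$ is bounded along a subsequence. Take $h=c\,\Omega^{-s-d/2}\sum u_j\in\mathcal B$ with $\Omega\sim an^{1/(2s)}$. Then $n\|h\|_2^2\to c^2a^{-2s}$, while (5.10) gives $N\chi^2(h)\le Ca^{-2s-2\beta}$ along the subsequence. For a large constant $a$, the left side of (3.1) stays bounded away from zero. By Theorem 3, $\delta(N,n)$ does not tend to zero. ∎
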